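# The rank exponent of distributed quantum state tomography at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum processors joined only by classical links can still store their parts of many copies of a state and measure them jointly. We determine how much this helps tomography at high precision. Fix a number $M$ of equal nodes with total dimension $d$, each subject to depolarizing noise of known constant strength. Estimating a rank-$r$ state to trace-norm error $\epsilon$ then takes of order $d\,r^{2-1/M}/\epsilon^2$ copies. The upper and lower bounds match up to a factor $\log d$ for $\epsilon\le c\,d^{-1/2}$, and up to constants for $\epsilon\le c\,d^{-3}$, where $c>0$ is a constant. The same law holds for estimating an arbitrary state in the Ky Fan $r$-norm. We also treat unequal nodes and nodes without memory. In particular, one memoryless node of dimension at least $r$ restores the single-copy cost $dr^2/\epsilon^2$. The lower bounds allow unlimited classical interaction. For noiseless states of rank $r$ we prove only the upper bound.

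## 1 Introduction

A distributed quantum computer consists of several processors, or nodes, that jointly hold one state. When the quantum links between them are under test, tomography should use only local operations and classical communication (LOCC). Mättig-Vásquez, Delgado and Pereira [1] adapted projected least-squares tomography [2] to this setting. With $M$ nodes of total dimension $d$, their protocol learns a rank-$r$ state to trace-norm error $\epsilon$ from $\mathcal O(2^Mdr^2\log d/\epsilon^2)$ copies.

That protocol trusts the entangling gates inside a node, but applies them to one copy at a time. On a single processor, measuring copies jointly lowers the cost from $\Theta(dr^2/\epsilon^2)$ to $\Theta(dr/\epsilon^2)$ [3–6]. The cost of measuring $t$ whole copies at a time is also known [6–8]. A network imposes a different restriction: a node may hold every copy, but only one part of each. For two equal nodes, the protocol of Tirone et al. [9] measures jointly at one node and uses $\mathcal O(d^3/\epsilon^2)$ copies, which is the single-copy cost at $r=d$. We know of no published LOCC protocol for equal nodes that improves on the factor $r^2$.

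In this work we ask how the exponent of the rank depends on the number of nodes when the nodes have quantum memory. For equal nodes at high precision, the answer is $2-1/M$. Informally, the memory of a node saves a factor equal to the rank seen at that node, and the hardest states place rank $r^{1/M}$ on each one.

We prove this for two versions of rank-$r$ tomography that tolerate noise. One asks for a rank-$r$ state observed through constant depolarizing noise. The other asks for an arbitrary state in the Ky Fan $r$-norm, which is the guarantee that the operator-norm analysis of [1] gives without a rank assumption. Our constants depend on $M$, so we make no claim about the factor $2^M$.

There are two main ingredients. The upper bound runs a joint measurement at each node in turn, and combines the results through filters that remove the noisy directions of each run. These directions may be entangled across overlapping sets of nodes, so the filters do not commute. The lower bound rests on a new inequality for many-copy states that are separable across nodes. Its remainder depends on the largest local rank, and not on the local dimensions.

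## 2 Tomographic Protocol

Node $j$ has dimension $d_j\ge2$, a power of two, and $d=\prod_jd_j$. We write $\|\cdot\|_p$ for Schatten norms and $\|X\|_{(r)}$ for the sum of the $r$ largest singular values, so that
$$\|X\|_{(r)}\le\min\{r\|X\|_\infty,\ \sqrt r\,\|X\|_2\}.\tag{1}$$
The marginal of $\rho$ on a set $J$ of nodes is $\rho_J$. Operators on $J$ are extended by the identity, and $\|A\|_{2,J}$ is the norm taken before this extension. Gaussian vectors and matrices have independent standard complex entries, with law $\gamma$. We use $\log$ for the base-two logarithm. Constants $C,c>0$ may change from line to line, and depend only on $M$ and on the noise strength $\lambda$ when it is present.

A nonempty set $\mathcal Q$ of nodes has memory, meaning that these nodes may act jointly on all their copies. The others act on each copy separately. Let $\mathcal C$ be the convex cone generated by the operators $\bigotimes_jE^j$, where $E^j\succeq0$ acts on the $N$ systems of node $j$ and is a product over copies if $j\notin\mathcal Q$. We call a protocol *admissible* if all its measurement effects lie in $\mathcal C$. This includes LOCC with any number of rounds.

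For $1\le r\le d$ we consider two tasks, each to be solved with probability at least $2/3$.

- **Task A.** Given copies of an arbitrary state $\rho$, output $\hat\rho$ with $\|\hat\rho-\rho\|_{(r)}\le\epsilon$.
- **Task B.** Given copies of $\mathcal N(\sigma)$ with $\operatorname{rank}\sigma\le r$, output $\hat\sigma$ with $\|\hat\sigma-\sigma\|_1\le\epsilon$. Here $\mathcal N=\bigotimes_j\mathcal N_j$ and $\mathcal N_j(X)=(1-\lambda)X+\lambda\operatorname{Tr}(X)\,\mathbb I/d_j$, with known $\lambda\in[0,1)$.

The saving due to memory will be
$$\kappa=\min\Big\{x\ge1:\ \prod_{j\notin\mathcal Q}d_j\prod_{j\in\mathcal Q}\min\{d_j,x\}\ge r\Big\}.\tag{2}$$
Let $*$ be a largest node of $\mathcal Q$. If $\kappa>1$, label the other nodes of $\mathcal Q$ with $d_j>\kappa$ as $1,\dots,p$. Equality then holds in (2), that is,
$$r=d\,\frac{\kappa}{d_*}\prod_{j\le p}\frac{\kappa}{d_j}.\tag{3}$$
If $\kappa=1$, put $p=0$. In both cases $\kappa\le\min\{r,d_*\}$.

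The classical processing uses the following filters, constructed in Appendix B.

**Lemma 1.** *Fix a node $j$ and a state $\omega_J$ on every set $J\ni j$. There is an operator $0\preceq F\preceq\mathbb I$ such that*
$$\|(\mathbb I-F)\omega_J(\mathbb I-F)\|_\infty\le1/\kappa\quad\text{for all }J\ni j,$$
*and $F=\sum_{J\ni j}A_J$, where $A_J$ acts on $J$ and $\sum_J\|A_J\|_{2,J}^2\le2^{M-1}\kappa$.*

The protocol has four steps.

1. **Measurement.** A *run with receiver* $j\in\mathcal Q$ uses a Poisson number of copies with mean $n$. Each node $i\ne j$ measures every copy with the POVM $\{d_iw_b|\psi_b\rangle\langle\psi_b|\}$ of a weighted projective design, and sends the outcomes to node $j$. We consider two choices of design:
   - a complete set of mutually unbiased bases (MUBs), rotated by a Haar-random unitary drawn independently for each node and run;
   - a 3-design with at most $d_i^6$ elements, which exists by Carathéodory's theorem.

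   The receiver sorts its systems by the joint outcome $a=(a_i)_{i\ne j}$. To the $\nu\ge0$ systems labelled $a$ it applies the random purification channel [10, 11]. This channel maps $\omega^{\otimes\nu}$ to $\nu$ copies of one Haar-random purification of $\omega$ in $\mathbb C^{d_j}\otimes\mathbb C^{d_j}$. The receiver then measures the POVM $|z\rangle\langle z|^{\otimes\nu}\gamma(dz)/\nu!$ on the symmetric subspace, and reads the outcome as a $d_j\times d_j$ matrix $Z_a$. This follows the single-processor schemes of [6, 11].

2. **Least squares.** The run produces the estimate
$$\hat L_j=\frac1n\sum_aD_a\otimes(Z_aZ_a^\dagger-d_j\mathbb I),\qquad D_a=\bigotimes_{i\ne j}\big[(d_i+1)|\psi_{a_i}\rangle\langle\psi_{a_i}|-\mathbb I\big].$$

3. **Filters.** For each $j\le p$, a pilot run gives $\hat L'_j$. For $J\ni j$, let $\omega_J$ be the state closest to $\operatorname{Tr}_{J^c}\hat L_j'$ in Hilbert–Schmidt norm. With $F_j$ from Lemma 1, define
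$$\mathcal K_j(X)=(\mathbb I-F_j)X(\mathbb I-F_j),\qquad\mathcal F_j=\mathrm{id}-\mathcal K_j.$$

4. **Combination and projection.** From fresh runs, form
$$\hat L=\sum_{j\le p}\mathcal F_1\cdots\mathcal F_{j-1}\mathcal K_j(\hat L_j)+\mathcal F_1\cdots\mathcal F_p(\hat L_*).\tag{4}$$
Output a state $\hat\rho$ closest to $\hat L$ in $\|\cdot\|_{(r)}$.

Each run needs only one-way classical communication to its receiver.

## 3 Rigorous error bound

**Theorem 1.** *Let $\rho$ be any state. With MUBs and $n\ge\kappa d^2\log d$,*
$$\mathbb E\|\hat\rho-\rho\|_{(r)}\le Cr\sqrt{\frac{d\log d}{\kappa n}}.$$
*With 3-designs and $n\ge d^7$, the same bound holds without $\log d$.*

The proof is in Appendices A and B. It gives the following sample complexity.

**Corollary 1.** *For $\epsilon\le r/(\kappa\sqrt d)$, Tasks A and B can be solved by LOCC with*
$$N\le C\,\frac{dr^2\log d}{\kappa\,\epsilon^2}$$
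*copies. For $\epsilon\le d^{-3}$ the factor $\log d$ can be dropped. The case $\lambda=0$ is included.*

*Proof.* There are at most $2M$ runs. By Markov's inequality, with probability at least $4/5$ neither the number of copies nor the error exceeds ten times its mean. This solves Task A.

For Task B, the completely depolarizing channel is a mixture of unitary conjugations. Hence $\mathcal N^{-1}$ increases $\|\cdot\|_{(r)}$ by at most the factor $[(1+\lambda)/(1-\lambda)]^M$. Let $\hat\sigma$ be a state of rank at most $r$ closest to $\mathcal N^{-1}(\hat\rho)$ in this norm. Then
$$\|\hat\sigma-\sigma\|_1\le2\|\hat\sigma-\sigma\|_{(r)}\le C\|\hat\rho-\mathcal N(\sigma)\|_{(r)}.\tag{5}$$
Thus any solution of Task A solves Task B after a constant rescaling of $\epsilon$. ∎

## 4 Optimality

**Theorem 2.** *Fix $\lambda\in(0,1)$ and let $\epsilon\le c/\sqrt d$. Every admissible protocol for Task A or Task B uses*
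$$N\ge c\,\frac{dr^2}{\kappa\,\epsilon^2}$$
*copies.*

The proof, in Appendix D, uses the Fisher information method of [6, 8, 12]. The new input is the following inequality, which resembles the spin-squeezing criteria for entanglement [13].

Let $P_j$ be a projector of rank $k_j\ge1$ on node $j$. Set $P=\bigotimes_jP_j$ and $P'=\bigotimes_j(\mathbb I-P_j)$. Let $v$ and $u$ range over product orthonormal bases of the ranges of $P$ and $P'$, respectively. Write $X^{uv}_t$ for $|v\rangle\langle u|$ acting on copy $t$.

**Proposition 1.** *Suppose $k_j\le\kappa$ for all $j\in\mathcal Q$. Every $N$-copy state $\phi\in\mathcal C$ satisfies*
$$\sum_{u,v}\Big|\sum_t\langle X_t^{uv}\rangle_\phi\Big|^2\le2\sum_{u,v}\sum_{s\ne t}\langle X_s^{uv\dagger}X_t^{uv}\rangle_\phi+C\kappa N.\tag{6}$$

This is proved in Appendix C. For an unrestricted $\phi$, positivity of the variance gives (6) only with $\prod_jk_j$ in place of $\kappa$. This difference accounts for the cost of having only classical links.

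**Corollary 2.** *Fix $M$ and $\lambda\in(0,1)$. For $\epsilon\le c\,d^{-3}$, both tasks have LOCC sample complexity $\Theta(dr^2/(\kappa\epsilon^2))$. For $\epsilon\le c\,d^{-1/2}$, the same holds up to a factor $\log d$. In these ranges:*

1. *If the nodes are equal and all have memory, the rate is $d\,r^{2-1/M}/\epsilon^2$.*
2. *If the nodes without memory have joint dimension at least $r$, the rate is $dr^2/\epsilon^2$.*

Indeed, (2) gives $\kappa=r^{1/M}$ in the first case and $\kappa=1$ in the second.

## 5 Conclusions

At high precision, the number of nodes enters the cost of noise-tolerant tomography through the exponent of the rank. One processor needs $dr/\epsilon^2$ copies, two equal nodes need $dr^{3/2}/\epsilon^2$, and the exponent tends to the single-copy value as nodes are added.

The result also shows where memory is needed. At $r=d$ we have $\kappa=d_*$, so only one memory matters. When $r$ is at most the dimension of every node, removing any one memory cancels the benefit of all the others.

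Two cases remain open. The lower bound for Task B degrades as $\lambda\to0$, so it does not determine the cost for noiseless states of rank $r$. It also does not cover errors much larger than $d^{-1/2}$. In both cases our family of test states is no longer guaranteed to be separable, and entanglement in the samples might help the nodes.

## Appendix A: Least-squares estimator

Fix a receiver $j$ and condition on the designs. Let $E_a$ be the joint effect of the other nodes, $m$ the number of joint outcomes, and $\rho_a=\operatorname{Tr}_{\ne j}[(E_a\otimes\mathbb I)\rho]$. The 2-design inversion formula [2], applied on each measured node, gives $\rho=\sum_aD_a\otimes\rho_a$.

**Lemma 2.** *With independent $d_j\times d_j$ Gaussian matrices $G_a$, the error $\hat L_j-\rho$ has the law of $n^{-1/2}(\Xi_j+\Xi_j^\dagger)+n^{-1}\Theta_j$, where*
$$\Xi_j=\sum_aD_a\otimes\sqrt{\rho_a}\,G_a^\dagger,\qquad\Theta_j=\sum_aD_a\otimes(G_aG_a^\dagger-d_j\mathbb I).$$

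*Proof.* The counts of the outcomes $a$ are independent Poisson variables with means $n\operatorname{Tr}\rho_a$. Write the unnormalized purification as $\chi=\sqrt{\rho_a}\,U$, with $U$ Haar-random. Given $U$, the density of $Z_a$ with respect to $\gamma$ is
$$e^{-n|\chi|^2}\sum_{\nu\ge0}\frac{(n|\langle z|\chi\rangle|^2)^\nu}{\nu!^2}=\int_0^{2\pi}\frac{d\varphi}{2\pi}\exp\!\big(2\sqrt n\operatorname{Re}[e^{i\varphi}\langle z|\chi\rangle]-n|\chi|^2\big).$$
This is the density of $\sqrt n\,e^{i\varphi}\chi+G_a$. By unitary invariance, $Z_aZ_a^\dagger$ has the law of $(\sqrt{n\rho_a}+G_a)(\sqrt{n\rho_a}+G_a)^\dagger$. Expanding proves the claim. ∎

Put $V_j=\sum_{J\ni j}\rho_J$. A factor $D=(q+1)|\psi\rangle\langle\psi|-\mathbb I$ in dimension $q$ satisfies $\operatorname{Tr}D=1$, $\|D\|_2^2\le2q^2$ and $D^2=(q-1)D+q\mathbb I$. The last identity and the inversion formula give
$$\mathbb E\,\Xi_j\Xi_j^\dagger=d_j\sum_aD_a^2\otimes\rho_a\preceq dV_j,\qquad\|\mathbb E\,\Xi_j^\dagger\Xi_j\|_\infty\le2^Md/d_j.\tag{7}$$
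The first two properties and independence give, for $J\ni j$,
$$\mathbb E\|\operatorname{Tr}_{J^c}\Xi_j\|_{2,J}^2\le2^Md^2/d_j,\qquad\mathbb E\|\operatorname{Tr}_{J^c}\Theta_j\|_{2,J}^2\le2^Mm\,d^2d_j.\tag{8}$$
The last bound is at most $Cd^4/d_j$ for MUBs and $Cd^8$ for 3-designs.

The next bound is an operator-valued form of the variance calculation for classical shadows [14].

**Lemma 3.** *For every matrix $O$,*
$$\mathbb E|\operatorname{Tr}(O^\dagger\Xi_j)|^2\le4^{M-1}\operatorname{Tr}(O^\dagger V_jO).$$
*For MUBs the expectation includes the random rotations.*

*Proof.* Put $O_a=\operatorname{Tr}_{\ne j}[(D_a\otimes\mathbb I)O]$. The left side is $\operatorname{Tr}[\rho\sum_aE_a\otimes O_aO_a^\dagger]$, averaged over the rotations if there are any. In both cases the design moments up to order three are the Haar moments.

First suppose that one node, of dimension $q$, is measured. Let $\operatorname{Tr}_1$ and $\top$ denote the partial trace and partial transpose on it. Write $O=O_0+\mathbb I\otimes T/q$ with $T=\operatorname{Tr}_1O$, so that $O_a=(O_0)_a+T/q$. The third-moment formula gives
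$$\sum_aE_a\otimes(O_0)_a(O_0)_a^\dagger=\frac{q+1}{q+2}\Big[\mathbb I\otimes\operatorname{Tr}_1O_0O_0^\dagger+O_0O_0^\dagger+(O_0^\top O_0^{\top\dagger})^\top\Big].$$
The map $X\mapsto\operatorname{Tr}(X)\mathbb I-X^\top$ is completely positive. Hence the third term in brackets is at most the first. We also have
$$O_aO_a^\dagger\preceq2(O_0)_a(O_0)_a^\dagger+2TT^\dagger/q^2,\qquad O_0O_0^\dagger\preceq2OO^\dagger+2\,\mathbb I\otimes TT^\dagger/q^2,$$
and $\operatorname{Tr}_1OO^\dagger=\operatorname{Tr}_1O_0O_0^\dagger+TT^\dagger/q$. Since $q\ge2$, these combine to give
$$\sum_aE_a\otimes O_aO_a^\dagger\preceq4\,\mathcal D(OO^\dagger),\qquad\mathcal D(X)=X+\mathbb I\otimes\operatorname{Tr}_1X.$$

The map $\mathcal D$ is completely positive, so this inequality can be applied to the measured nodes one after another. It is also self-adjoint, and $\bigotimes_{i\ne j}\mathcal D_i$ maps $\rho$ to $V_j$. ∎

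## Appendix B: Filters and error bound

### B.1 Proof of Lemma 1

Take independent Gaussian vectors $g_i\in\mathbb C^{d_i}$ for $i\ne j$. Write $|g_I\rangle=\bigotimes_{i\in I}|g_i\rangle$, and $|g\rangle$ for the product over all $i\ne j$. Define on node $j$ the positive operators
$$\omega_J(g)=\langle g_{J\setminus j}|\omega_J|g_{J\setminus j}\rangle.$$
Each has at most $\kappa$ eigenvalues exceeding $\operatorname{Tr}\omega_J(g)/\kappa$. Let $\Pi(g)$ project onto the span of the corresponding eigenvectors, over all $J\ni j$. Its rank is at most $2^{M-1}\kappa$. Set
$$F=\mathbb E\big[|g\rangle\langle g|\otimes\Pi(g)\big].$$
Since $\mathbb E|g\rangle\langle g|=\mathbb I$, we have $0\preceq F\preceq\mathbb I$.

Writing $|g_i\rangle\langle g_i|=(|g_i\rangle\langle g_i|-\mathbb I)+\mathbb I$ gives $F=\sum_{J\ni j}A_J$, with
$$A_J=\mathbb E\Big[\bigotimes_{i\in J\setminus j}(|g_i\rangle\langle g_i|-\mathbb I)\otimes\Pi(g)\Big].$$
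The matrix entries of the centered tensor products, over all $J$, are orthonormal in $L^2(\gamma)$. Bessel's inequality therefore gives $\sum_J\|A_J\|_{2,J}^2\le\mathbb E\|\Pi(g)\|_2^2\le2^{M-1}\kappa$.

For the remaining property, fix $J$ and unit vectors $x,y\in\mathbb C^d$. Form the partial contractions $x(g)=\langle g|x\rangle$, $y(g)=\langle g_{J^c}|y\rangle$ and $B(g)=\langle g_{J\setminus j}|\omega_J^{1/2}$. Then
$$\langle x|(\mathbb I-F)\omega_J^{1/2}|y\rangle=\mathbb E\,\langle x(g)|(\mathbb I-\Pi(g))B(g)|y(g)\rangle.$$
Since $B(g)B(g)^\dagger=\omega_J(g)$, we have $\|(\mathbb I-\Pi(g))B(g)\|_\infty^2\le\operatorname{Tr}\omega_J(g)/\kappa$. By Cauchy–Schwarz, the squared modulus of the matrix element is at most
$$\kappa^{-1}\,\mathbb E|x(g)|^2\;\mathbb E\big[\operatorname{Tr}\omega_J(g)\,|y(g)|^2\big]=\kappa^{-1}.$$
The last equality holds because $\omega_J(g)$ and $y(g)$ depend on disjoint sets of the $g_i$. ∎

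### B.2 Proof of Theorem 1

The maps applied to the estimates in (4) sum to the identity and commute with taking adjoints. Each has norm at most $2^M$ for every unitarily invariant norm. Also $\|\hat\rho-\rho\|_{(r)}\le2\|\hat L-\rho\|_{(r)}$. By Lemma 2, it suffices to bound three kinds of terms: $\Theta_j$, $(\mathbb I-F_j)\Xi_j$, and $\mathcal F_1\cdots\mathcal F_p(\Xi_*)$. Every receiver has $d_j\ge\kappa$.

**The terms $\Theta_j$.** For 3-designs, (1) and (8) give
$$n^{-1}\mathbb E\|\Theta_j\|_{(r)}\le C\sqrt r\,d^4/n\le Cr\sqrt{d/(\kappa n)},$$
because $n\ge d^7$ and $\kappa\le r$.

For MUBs we use the Gaussian series bound [15]. It states that a $d\times d$ matrix $X$ with centered, jointly Gaussian entries satisfies
$$\mathbb E\|X\|_\infty\le\sqrt{2\ln(2d)\max\{\|\mathbb EXX^\dagger\|_\infty,\|\mathbb EX^\dagger X\|_\infty\}}.\tag{9}$$
For independent $G,G'$, the matrix $GG^\dagger-G'G'^\dagger$ has the law of $GG'^\dagger+G'G^\dagger$. Jensen's inequality thus gives $\mathbb E\|\Theta_j\|_\infty\le2\,\mathbb E\|\sum_aD_a\otimes G_aG_a'^\dagger\|_\infty$.

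Given the $G_a$, both variances in (9) are at most $d_j\max_a\|G_a\|_\infty^2\,\|\sum_aD_a^2\|_\infty$. Here $\|\sum_aD_a^2\|_\infty\le C(d/d_j)^3$, and the standard Gaussian tail bound [16] gives $\mathbb E\max_a\|G_a\|_\infty^2\le Cd_j\log d$. Hence, for $n\ge d^2\log d$,
$$n^{-1}\mathbb E\|\Theta_j\|_{(r)}\le\frac{Cr\,d^{3/2}\log d}{\sqrt\kappa\,n}\le Cr\sqrt{\frac{d\log d}{\kappa n}}.$$

**The terms $(\mathbb I-F_j)\Xi_j$.** Projection onto the set of states does not increase the Hilbert–Schmidt error. By (8) and the assumption on $n$, the pilot states satisfy $\mathbb E\|\omega_J-\rho_J\|_{2,J}\le C/\kappa$. Lemma 1 then shows that
$$\beta_j=\|(\mathbb I-F_j)V_j(\mathbb I-F_j)\|_\infty\quad\text{satisfies}\quad\mathbb E\beta_j\le C/\kappa.$$

Condition on the pilot runs. For MUBs, (7) and (9) give
$$\mathbb E\|(\mathbb I-F_j)\Xi_j\|_\infty\le C\sqrt{(\beta_j+1/\kappa)\,d\log d}.$$
For 3-designs, Lemma 3 shows that $\langle x|(\mathbb I-F_j)\Xi_j|y\rangle$ is Gaussian with variance at most $C\beta_j$ for all unit $x,y$. A union bound over $1/4$-nets of size $9^{2d}$ gives the bound $C\sqrt{\beta_jd}$.

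Averaging over the pilots and multiplying by $r/\sqrt n$ gives the required estimate. If $\kappa=1$, the same argument applies to $\Xi_*$ with $F=0$ and finishes the proof.

**The remaining term, for $\kappa>1$.** If $A$ acts on $J$ and $B$ acts on $J'$, then
$$\|AB\|_{2,J\cup J'}^2=\operatorname{Tr}\big[(\operatorname{Tr}_{J\setminus J'}A^\dagger A)(\operatorname{Tr}_{J'\setminus J}BB^\dagger)\big]\le\|A\|_{2,J}^2\|B\|_{2,J'}^2.\tag{10}$$
For $I\subseteq\{1,\dots,p\}$, let $F_I$ be the product of the $F_j$, $j\in I$, in increasing order. Expand each $F_j$ as in Lemma 1. Each resulting product acts on a set containing $I$, and by (10) its squared norm on that set is at most $C\kappa^{|I|}$. The same holds after multiplying by $\rho_J^{1/2}$ with $J\ni *$, and the set then also contains $*$. Extending by the identity gives
$$\|F_I\|_2^2\le Cd\prod_{j\in I}\frac\kappa{d_j},\qquad\|F_I\rho_J^{1/2}\|_2^2\le C\frac d{d_*}\prod_{j\in I}\frac\kappa{d_j}.$$

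Since $\mathcal F_j(X)=F_jX+XF_j-F_jXF_j$, the matrix $\mathcal F_1\cdots\mathcal F_p(\Xi_*)$ is a signed sum of $3^p$ terms $F_I\Xi_*F_{I'}^\dagger$ with $I\cup I'=\{1,\dots,p\}$. Apply Lemma 3 to each matrix entry. Using $\kappa/d_j\le1$ and (3), we obtain
$$\mathbb E\|F_I\Xi_*F_{I'}^\dagger\|_2^2\le C\sum_{J\ni*}\|F_I\rho_J^{1/2}\|_2^2\,\|F_{I'}\|_2^2\le C\frac{d^2}{d_*}\prod_{j\le p}\frac\kappa{d_j}=C\frac{dr}\kappa.$$
By (1), this term contributes at most $Cr\sqrt{d/(\kappa n)}$ to the error. ∎

## Appendix C: An inequality for separable states

We first work on one node. Let $P$ have rank $k\ge1$, let $P'=\mathbb I-P$, and let $\phi$ be any state of its $N$ systems. Define
$$x_t=(\langle X_t^{uv}\rangle_\phi)_{u,v},\qquad K_{st}=\sum_{u,v}\langle X_s^{uv\dagger}X_t^{uv}\rangle_\phi.$$
Then $|x_t|\le1$ and $K_{tt}\le k$. For $s\ne t$ the operator in $K_{st}$ is a partial isometry, so $|K_{st}|\le1$.

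The next lemma reduces $K$ to a classical problem by measuring, in the spirit of [17]. It then combines Grothendieck's inequality with a union bound, as in [18].

**Lemma 4.** *There is a universal constant $C_0$ such that every matrix $W$ indexed by a set of $\ell$ copies satisfies*
$$\Big|\sum_{s\ne t}W_{st}K_{st}\Big|\le C_0\big(\ell\|W\|_\infty+\sqrt{k\ell}\,\|W\|_2\big).$$

*Proof.* The sum is four times the average, over uniformly random bipartitions $(S,T)$ of the index set, of the sum over $S\times T$. So fix one bipartition.

On each copy apply the instrument $A_g=|0\rangle\langle g|+P'$. Here $g$ ranges over the range of $P$ with measure $\gamma$, and $|0\rangle$ is a new basis vector. We have
$$\int A_g^\dagger A_g\,d\gamma=\mathbb I,\qquad\int\bar g_v\,A_g^\dagger|0\rangle\langle u|A_g\,d\gamma=X^{uv}.$$
Let $g=(g_t)$ be the outcomes. Let $H_{st}(g)$ be the expectation of $\sum_u(|u\rangle\langle0|)_s(|0\rangle\langle u|)_t$ in the normalized post-measurement state. Then
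$$K_{st}=\mathbb E\big[\langle g_t,g_s\rangle H_{st}(g)\big]\qquad(s\ne t).$$

The matrix $H(g)$ is a Gram matrix of vectors of length at most one. For such a matrix, Grothendieck's inequality [19] bounds $|\sum B_{st}H_{st}|$ by a universal constant times $\max_{|a_s|,|b_t|\le1}|\sum B_{st}a_sb_t|$. The unit disc lies in $\sqrt2$ times the convex hull of $\{\pm1,\pm i\}$. Therefore
$$\Big|\sum_{S\times T}W_{st}K_{st}\Big|\le C\,\mathbb E\max_A\operatorname{Re}\langle g_S,Ag_T\rangle.\tag{11}$$
Here $g_S$ and $g_T$ are the concatenated outcomes, and $A$ ranges over the $4^\ell$ matrices $(\overline{a_sW_{st}b_t})\otimes\mathbb I_k$ with $a_s,b_t\in\{\pm1,\pm i\}$. Each has $\|A\|_\infty\le\|W\|_\infty$ and $\|A\|_2^2\le k\|W\|_2^2$.

On one copy, every vector $h$ in the range of $P$ satisfies
$$\int e^{2\operatorname{Re}\langle h,g\rangle}A_g^\dagger A_g\,d\gamma=e^{|h|^2}(\mathbb I+|h\rangle\langle h|)\preceq e^{2|h|^2}\mathbb I.$$
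This operator inequality tensorizes. So $\mathbb E\,e^{2\operatorname{Re}\langle h,g_S\rangle}\le e^{2|h|^2}$ for every state, and the same holds for $g_T$ conditionally on $g_S$. With an independent Gaussian vector $z$ and $0<\eta\le1/(3\|W\|_\infty)$, it follows that
$$\mathbb E\,e^{2\eta\operatorname{Re}\langle g_S,Ag_T\rangle}\le\mathbb E\,e^{2\eta^2|A^\dagger g_S|^2}=\mathbb E\,e^{2\sqrt2\eta\operatorname{Re}\langle g_S,Az\rangle}\le\mathbb E\,e^{4\eta^2|Az|^2}\le e^{8\eta^2\|A\|_2^2}.$$
The last step uses $\mathbb E\,e^{4\eta^2|Az|^2}=\det(\mathbb I-4\eta^2A^\dagger A)^{-1}$.

The expected maximum in (11) is thus at most $(\ell\ln4+8\eta^2k\|W\|_2^2)/(2\eta)$. Choosing $\eta=\min\{1/(3\|W\|_\infty),\sqrt{\ell/k}/\|W\|_2\}$ proves the lemma. ∎

**Lemma 5.** *There is a universal constant $B\ge1$ for which one can find vectors $e_t$ and $y_t=x_t\oplus\delta_t$ in a Hilbert space such that:*

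- $K_{st}=\langle e_s+y_s,e_t+y_t\rangle$ *for* $s\ne t$;
- *the $e_t$ are mutually orthogonal, and* $e_t\perp y_t$;
- $|e_t|^2\le2k$ *and* $|y_t|^2\le B$.

*If $\phi$ is a product over copies, one may take $e_t=0$.*

*Proof.* In the product case take $y_t=x_t$. In general, the covariance matrix $K_{st}-\langle x_s,x_t\rangle$ is positive semidefinite with diagonal at most $k$. Its off-diagonal part $E$ therefore satisfies $E\succeq-k\mathbb I$. Let $f_t$ be vectors with Gram matrix $2k\mathbb I+E$.

Take any set $I$ of $\ell$ copies and put $Y=E_I/(2k)$, where $E_I$ is the principal submatrix. Then $Y\succeq-\mathbb I/2$ and $\operatorname{Tr}Y=0$. Set
$$W=Y(\mathbb I+Y)^{-1},\qquad\xi=\operatorname{Tr}(WY)\ge0.$$
We have $\|W\|_\infty\le1$ and $\|W\|_2^2\le2\xi$. Also $|\sum_{s\ne t}W_{ts}\langle x_s,x_t\rangle|\le2\ell$. Lemma 4 gives
$$2k\xi=\operatorname{Tr}(WE_I)\le(C_0+2)\ell+C_0\sqrt{2k\ell\xi},$$
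so $\xi\le C_1\ell/k$ with $C_1$ universal.

Since $\operatorname{Tr}(\mathbb I+Y)^{-1}=\ell+\xi$, some $t\in I$ has $[(\mathbb I+Y)^{-1}]_{tt}\le1+C_1/k$. The squared distance of this $f_t$ from the span of the other $f_s$, $s\in I$, is
$$2k/[(\mathbb I+Y)^{-1}]_{tt}\ge2k-2C_1.$$
Its projection $\delta_t$ onto that span therefore has $|\delta_t|^2\le2C_1$.

Start with all $N$ copies, choose $t$ in this way, remove it, and repeat. The vector $f_t-\delta_t$ is orthogonal to every $f_s$ removed later. Hence the vectors $e_t=0\oplus(f_t-\delta_t)$ have the stated properties, with $B=1+2C_1$. ∎

**Proof of Proposition 1.** The left side of (6) is convex in $\phi$ and the right side is affine. We may therefore assume that $\phi$ is a product over nodes, and also over copies at the nodes outside $\mathcal Q$. Apply Lemma 5 to each node. Then $|e_t^j|^2\le2\kappa$ for every $j$. Define
$$\Gamma^j_{st}=\langle y^j_s,y^j_t\rangle,\qquad R^j_{st}=\langle e^j_s,y^j_t\rangle+\langle y^j_s,e^j_t\rangle,\qquad\mathbf y=\sum_t\bigotimes_jy_t^j.$$

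The left side of (6) equals $|\sum_t\bigotimes_jx_t^j|^2$. This vector is an orthogonal projection of $\mathbf y$, so the left side is at most $|\mathbf y|^2$. The double sum on the right of (6) equals
$$\Psi=\sum_{s\ne t}\prod_j(\Gamma^j_{st}+R^j_{st}).$$
Since $R^j_{tt}=0$, both $|\Gamma^j_{st}|$ and $|\Gamma^j_{st}+R^j_{st}|$ are at most $B$ for all $s,t$. Adding the terms $s=t$ changes $\Psi$ by at most $B^MN$. Taylor's formula for $h\mapsto\prod_j(\Gamma^j_{st}+hR^j_{st})$ on $[0,1]$ then gives
$$\Psi\ge|\mathbf y|^2-\sum_j\Big|\sum_{s,t}R^j_{st}\prod_{i\ne j}\Gamma^i_{st}\Big|-C\sum_{i\ne j}\|R^i\|_2\|R^j\|_2-B^MN.$$

Orthogonality of the $e_s^j$ controls both error sums. Bessel's inequality gives $\|R^j\|_2^2\le8\kappa BN$. Moreover,
$$\Big|\sum_{s,t}R^j_{st}\prod_{i\ne j}\Gamma^i_{st}\Big|\le2\Big|\Big\langle\sum_se_s^j\otimes\bigotimes_{i\ne j}y_s^i,\ \mathbf y\Big\rangle\Big|\le2\sqrt{2\kappa B^{M-1}N}\,|\mathbf y|.$$
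Thus $\Psi\ge|\mathbf y|^2/2-C\kappa N$, which proves (6). ∎

## Appendix D: Proof of Theorem 2

By (5), it suffices to treat Task B. Repeat the protocol a constant number of times, select an output within $2\epsilon$ of a majority of the outputs, and round it to a finite net. This preserves admissibility and changes $N$ and $\epsilon$ by constant factors. We may therefore assume finitely many nonzero effects $E_x$ and failure probability at most $1/100$.

### D.1 The states

By (2), there are real numbers $1\le\ell_j\le d_j$ with product $r$ and with $\ell_j\le\kappa$ for $j\in\mathcal Q$. Take $P_j$ of rank $k_j=\lfloor\min\{\ell_j,d_j/2\}\rfloor$. The ranks $k$ of $P$ and $d'$ of $P'$ satisfy
$$r/4^M\le k\le r,\qquad d'\ge\max\{k,\,d/2^M\}.$$

The parameter is a matrix $\theta=P'\theta P$. Its $b=2kd'$ real coordinates lie in $[-a,a]$, where
$$a=\frac{256\,\epsilon}{k\sqrt{d'}}.$$
The hypothesis $\epsilon\le c/\sqrt d$ makes $akd$ as small a constant as we wish. Put $s=\frac12\big(1+\sqrt{1-4k\|\theta\|_2^2}\big)$ and
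$$\sigma_\theta=\frac sk\Big(P+\frac ks\theta\Big)\Big(P+\frac ks\theta\Big)^\dagger=\frac Pk+\theta+\theta^\dagger+\Omega,\qquad\Omega=\frac{s-1}kP+\frac ks\theta\theta^\dagger.$$
This is a state of rank $k$, and $P'\sigma_\theta P=\theta$. Each column of $\theta$ has length at most $a\sqrt{2d}$, and $|\partial_ls|\le Cka$ for each coordinate $l$. Hence
$$\|\Omega\|_2\le Ca^2k^2d,\qquad\|\partial_l\Omega\|_2\le Cak\sqrt d.\tag{12}$$

The partial trace of $\theta$ over any node vanishes. The observed state is therefore
$$\rho_\theta=\mathcal N(\sigma_\theta)=\tau+(1-\lambda)^M(\theta+\theta^\dagger)+\mathcal N(\Omega),\qquad\tau=\bigotimes_j\mathcal N_j(P_j/k_j).$$
On the range of $P$, the state $\tau$ has eigenvalue $\tau_P\ge(1-\lambda)^M/k$. On the range of $P'$ it has its least eigenvalue, $\tau_{P'}=\lambda^M/d$. Since $\mathcal N$ contracts $\|\cdot\|_2$,
$$\|\tau^{-1/2}(\rho_\theta-\tau)\tau^{-1/2}\|_2\le C\big[akd+(akd)^2\big].$$

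By Gurvits and Barnum [20], $\mathbb I+\Delta$ is separable across the $M$ nodes whenever $\Delta$ is Hermitian and $\|\Delta\|_2\le2^{-M/2}$. Since $\tau$ is a product, $2\rho_\theta-\tau$ is a separable state once $c$ is small enough. In particular $\rho_\theta\succeq\tau/2$.

### D.2 Fisher information

Let $\mathcal I_\rho(H)$ be the Fisher information of the outcome distribution on $(\rho+hH)^{\otimes N}$ at $h=0$. It is a nonnegative quadratic form in the traceless Hermitian matrix $H$. Put $H_l=\partial_l(\theta+\theta^\dagger)$, which has the form $\zeta|u\rangle\langle v|+\bar\zeta|v\rangle\langle u|$ with $\zeta\in\{1,i\}$.

First consider the state $\tau$. Let $p_x=\operatorname{Tr}(E_x\tau^{\otimes N})$ and
$$\phi_x=(\sqrt\tau)^{\otimes N}E_x(\sqrt\tau)^{\otimes N}/p_x.$$
These states lie in $\mathcal C$, and $\sum_xp_x\phi_x=\tau^{\otimes N}$. The score of outcome $x$ in direction $H_l$ is $2\operatorname{Re}[\bar\zeta\sum_t\langle X_t^{uv}\rangle_{\phi_x}]/\sqrt{\tau_P\tau_{P'}}$.

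Average (6) over $x$. The pair terms vanish because $\operatorname{Tr}(\tau X^{uv})=0$. Thus every admissible measurement satisfies
$$\sum_l\mathcal I_\tau(H_l)\le\frac{C\kappa N}{\tau_P\tau_{P'}}\le Cb\kappa N.\tag{13}$$

We move this bound to $\rho_\theta$ with shared randomness, as is done for classical correlations in [21]. The channel
$$\Lambda(X)=\tfrac12X+\tfrac12\operatorname{Tr}(X)(2\rho_\theta-\tau)$$
replaces a copy by a separable state with probability $1/2$. Applying it to each copy before an admissible measurement gives another admissible measurement. Since $\Lambda(\tau+2hH)=\rho_\theta+hH$, (13) implies $\sum_l\mathcal I_{\rho_\theta}(H_l)\le Cb\kappa N$.

For the rest of the derivative, use the quantum Fisher bound $\mathcal I_\rho(H)\le N\operatorname{Tr}(H\rho^{-1}H)$. With (12), it gives $\mathcal I_{\rho_\theta}(\mathcal N(\partial_l\Omega))\le CN(akd)^2\le CN$. Consequently, throughout the parameter cube,
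$$\sum_l\mathcal I_{\rho_\theta}(\partial_l\rho_\theta)\le C_2\,b\kappa N,\tag{14}$$
where $C_2$ depends only on $M$ and $\lambda$.

### D.3 Trace-norm error

Give the coordinates independent priors with density $a^{-1}\cos^2(\pi x/2a)$, whose Fisher information is $\pi^2/a^2$. The van Trees inequality [22] states that the Bayes mean squared error of coordinate $l$ is at least
$$\big(\mathbb E\,\mathcal I_{\rho_\theta}(\partial_l\rho_\theta)+\pi^2/a^2\big)^{-1}.$$
Suppose that $C_2\kappa N\le1/a^2$. By (14) and convexity, the total Bayes mean squared error is at least $ba^2/11$.

Draw $\theta'$ from the posterior, independently of $\theta$ given the outcome, and set $\Delta=\theta-\theta'$. Then $\mathbb E\|\Delta\|_2^2\ge2ba^2/11$, and always $\|\Delta\|_2^2\le4ba^2$.

The output is within $\epsilon$ of both $\sigma_\theta$ and $\sigma_{\theta'}$, except with probability $1/50$. On this event $\|\Delta\|_1\le2\epsilon$. Using $\|\Delta\|_2^2\le\|\Delta\|_1^{2/3}\|\Delta\|_4^{4/3}$, we find
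$$\frac{ba^2}{10}\le\Big(\frac2{11}-\frac4{50}\Big)ba^2\le(2\epsilon)^{2/3}\big(\mathbb E\|\Delta\|_4^4\big)^{1/3}.$$

The entries of $\theta$ are independent and centered, with squared modulus at most $2a^2$. In the expansion of $\mathbb E\operatorname{Tr}(\theta\theta^\dagger)^2$, only terms with equal row indices or equal column indices survive. Hence $\mathbb E\|\theta\|_4^4\le8a^4kd'^2$, and so $\mathbb E\|\Delta\|_4^4\le128a^4kd'^2$.

Cubing the last display now gives $a^2k^2d'\le64000\,\epsilon^2$. This contradicts the choice $a^2k^2d'=65536\,\epsilon^2$. Therefore
$$N>\frac1{C_2\kappa a^2}\ge c\,\frac{dr^2}{\kappa\epsilon^2}.\qquad\blacksquare$$
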